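\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Almost Everywhere Optimality of the Feedback Synthesized by Hamilton--Jacobi Based Policy-Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finite-difference and neural solvers for deterministic optimal control compute an approximate value function and then steer the system with the control that is greedy for its discrete gradient. We prove that, for the centered monotone scheme of mesh size $h$, this closed loop is asymptotically optimal from almost every initial state. The result covers nonlinear, underactuated systems with control constraints, nonsmooth value functions, and every approximate solution whose residual is $o(\sqrt h)$. For the exact solution of the scheme the excess cost is $O(h)$ almost everywhere, although the uniform value error is only $O(\sqrt h)$, and its mean decays at an algebraic rate whose exponent does not depend on the dimension. The bounds are uniform over semiconcave terminal functions, and the order $h$ is optimal in this class. The dynamics and the running cost are required to have Lipschitz state derivatives. Under the Lipschitz hypotheses of the existing convergence theory the conclusion is false: we give a problem in which the computed values converge, while the excess cost stays bounded away from zero for almost every initial state.
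\end{abstract}

\end{frontmatter}

\section{Introduction}
Dynamic programming solves an optimal control problem in two stages. One first computes the value function $V$, which is the viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation. One then inserts its gradient into a pointwise minimization to obtain the control as a function of the state~\cite{BCD}. The first stage has a classical numerical theory: monotone schemes of mesh size $h$ converge at the rate $\sqrt h$, even when $V$ has kinks~\cite{CL}.

Tang, Tran and Zhang~\cite{TTZ} showed that policy iteration converges for a semi-discrete scheme of this kind, and that its limit $V^h$ is within $C\sqrt h$ of $V$. For semiconcave data they also showed that the discrete policy converges almost everywhere as a function of the state. Lee and Kim~\cite{LK} trained a physics-informed operator network on this iteration, so that one network serves many terminal functions, and used the resulting policy to steer the system. Their analysis bounds the error in the value, and the quality of the control is supported by experiments. Later work treats a posteriori bounds, inexact iterations, and discounted and degenerate equations~\cite{KKCK,CK,YK,BET}.

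To our knowledge, none of these results says what the computed policy costs on the deterministic system for which it is intended. The scheme is the Bellman equation of a Markov chain~\cite{KD}, so its policy is optimal for a noisy system. The noise is what moves the state away from the kinks of $V$, where the discrete gradient can be wrong by an amount of order one. Without noise the state may stay there. Almost everywhere convergence of the policy does not exclude this, because the closed loop has a Lipschitz constant of order $1/h$ and may send a large set of initial states into a thin one.

Earlier results on feedback avoid the difficulty in one of two ways. Fleming~\cite{Fl}, for vanishing viscosity, and Dupuis and Szpiro~\cite{DS}, for a Markov chain scheme, work inside regions where $V$ is smooth. Other results use a different controller. Trajectories can be reconstructed by a look-ahead minimization of the value function~\cite{RV,CFTZ}. Kunisch and V\'asquez-Varas~\cite{KV1,KV2} construct nearly optimal smooth feedbacks from regularizations of $V$, using semiconcavity to bound the divergence of the closed loop from below. That argument is not directly available for the scheme. In the present generality $V^h$ is known to be semiconcave only up to an error $C\sqrt h$~\cite{TTZ}, and a learned function with a small residual need not be semiconcave. Moreover, the centered difference of a concave function need not be a supergradient, as $\min\{x_1,x_2,x_3\}$ shows at the origin.

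In this paper we analyze the closed loop that is actually used, with no smoothness assumption on $V$ and no controllability assumption. Theorem~\ref{thm:ae} shows that costs, trajectories and controls converge from almost every initial state whenever the residual is $o(\sqrt h)$, with excess cost $O(h)$ for the exact scheme. Theorem~\ref{thm:mean} gives an algebraic bound on the exceptional set, and hence on the mean excess cost. Theorem~\ref{thm:fail} shows that the hypotheses of~\cite{LK} alone do not suffice.

The main idea is that the cost lost so far controls the regularity of $V$ near the current state, and this regularity controls the rate at which further cost is lost. The first half extends to suboptimal and noisy paths the forward propagation of proximal subgradients along optimal trajectories~\cite{CF}. The second half rests on new local estimates for the scheme. We also use sliding paraboloids as in~\cite{Sa}, a lattice version of the two-point method of Ishii and Lions~\cite{IL}, and a stopped form of the divergence argument of~\cite{KV1}.

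\subsection{Organization of paper}
Section~\ref{sec:pre} describes the control problem and the scheme. The positive results are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:conc} lists what remains open.

\subsection{Notations}
\begin{itemize}
\item $|x|$ is the Euclidean norm, $|x|_1=\sum_i|x_i|$, and $B_R$ is the ball of radius $R$ about the origin. For a set, $|\cdot|$ is Lebesgue measure. For a path, $\|Z\|=\sup_s|Z_s|$.
\item The index $e$ runs over $\pm e_1,\dots,\pm e_d$. For $h\in(0,1/2]$,
\[
\partial_e\phi=\frac{\phi(\cdot+he)-\phi}{h},\quad
\nabla^h_i\phi=\frac{\partial_{e_i}\phi-\partial_{-e_i}\phi}{2},\quad
\Delta^h\phi=\frac1h\sum_e\partial_e\phi .
\]
\item $D$ is the derivative in $x$, and $a_+=\max\{a,0\}$.
\item Positive constants $c,C$ depend only on $d$, $T$, $N$, $N-\|f\|_\infty/2$, the diameter of $U$, and the constants in (A1)--(A3) below. The constant $C_R$ may also depend on $R$.
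\end{itemize}

\section{Preliminary}\label{sec:pre}
\subsection{Optimal control and Hamilton--Jacobi--Bellman equation}
Let $U\subset\R^m$ be compact. For a measurable control $u:[t,T]\to U$, let $\dot x_s=f(s,x_s,u_s)$ with $x_t=x\in\R^d$, and set
\[
J(t,x,u)=\int_t^TL(s,x_s,u_s)\de s+g(x_T),\qquad V(t,x)=\inf_uJ(t,x,u).
\]
Write $\cH(t,x,u,p)=L(t,x,u)+p\cdot f(t,x,u)$ and $H=\min_{u\in U}\cH$. Then $V$ is the viscosity solution of $\partial_tV+H(t,x,DV)=0$ with $V(T,\cdot)=g$. We use the following assumptions, all uniform in $t$.
\begin{enumerate}[label=(A\arabic*)]
\item $f,L,g$ are bounded, uniformly continuous, and Lipschitz in $(x,u)$.
\item $\cH(t,x,\cdot,p)$ has a unique minimizer $\hat u(t,x,p)$, and
\[
|\hat u(t,x,p)-\hat u(t,y,q)|\le C|p-q|+C(1+|p|)|x-y|.
\]
\item $Df$ and $DL$ are Lipschitz in $(x,u)$, and $g-C|x|^2$ is concave.
\end{enumerate}
The hypotheses on the data in~\cite{TTZ,LK} imply (A1) and (A2). Assumption (A3) is a standard sufficient condition for the semiconcavity of $V$. The conditions on $f$ and $L$ hold for $f=a(t,x)+B(t,x)u$ and $L=l(t,x)+|u|^2$, if $U$ is convex and $a,B,l$ are bounded in $C^{1,1}$. No rank condition on $B$ is needed.

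Under (A1)--(A3), the functions $J(t,\cdot,u)$ are uniformly Lipschitz and semiconcave. Consequently $V$ is Lipschitz, and there is $\kappa\le C$ such that at each $(t,x)$ some $p$ with $|p|\le C$ satisfies
\begin{equation}\label{eq:sc}
V(t,x+z)\le V(t,x)+p\cdot z+\kappa|z|^2\quad\text{for all }z;
\end{equation}
see~\cite{CS}. We call such a $p$ a supergradient. The derivatives $H_p=f(t,x,\hat u)$ and $H_x=\cH_x(t,x,\hat u,p)$ are Lipschitz in $(x,p)$ for bounded $p$. Suppressing $(t,x)$, the minimality of $\hat u(q)$ gives
\begin{equation}\label{eq:breg}
\begin{split}
0\le\cH(\hat u(q),p)-H(p)&\le(p-q)\cdot\big(f(\hat u(q))-f(\hat u(p))\big)\\
&\le C\min\{|p-q|,|p-q|^2\}.
\end{split}
\end{equation}

\subsection{Semi-discrete iterative scheme}
Fix $N>\|f\|_\infty/2$. The scheme of~\cite{TTZ,LK} is
\begin{equation}\label{eq:scheme}
\partial_tV^h+H(t,x,\nabla^hV^h)+Nh\Delta^hV^h=0,\qquad V^h(T,\cdot)=g,
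\end{equation}
posed for all $x\in\R^d$. It is an ordinary differential equation in the space of bounded continuous functions, with a Lipschitz right-hand side. If $g$ is smooth with bounded derivatives, then $V^h\in C^1$ and~\eqref{eq:scheme} can be differentiated in $x$, as one sees by taking difference quotients. We write $u^h=\hat u(t,x,\nabla^hV^h)$. Policy iteration replaces $H$ in~\eqref{eq:scheme} by $\cH(t,x,u_n(t,x),\cdot)$, solves this linear equation for $v_n$, and sets $u_{n+1}=\hat u(t,x,\nabla^hv_n)$.

For $u\in U$ we have
\[
\cA^u\phi:=f\cdot\nabla^h\phi+Nh\Delta^h\phi=\sum_e\lambda_e\,[\phi(\cdot+he)-\phi],\qquad
\lambda_e=\frac{N+e\cdot f(t,x,u)/2}{h}.
\]
Here $c/h\le\lambda_e\le2N/h$ and $\sum_e\lambda_e=2dN/h$. In particular the comparison principle holds. Given a predictable control $u$, the \emph{chain} $X$ from $(t,x)$ jumps by $he$ at rate $\lambda_e(s,X_{s-},u_s)$; see~\cite{KD,KKCK}. It satisfies
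\[
X_s=x+\int_t^sf(r,X_r,u_r)\de r+M_s,\qquad \E\|M\|^2\le Ch,
\]
where $M$ is a martingale. Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
V^h(t,x)\le\E\Big[\int_t^TL(s,X_s,u_s)\de s+g(X_T)\Big],
\end{equation}
with equality for the \emph{optimal chain}, in which $u_s=u^h(s,X_{s-})$.

\subsection{Learned solutions and their closed loop}
\begin{defn}
A bounded continuous function $v$ on $[0,T]\times\R^d$, continuously differentiable in $t$, is an \emph{$\eta$-solution} if
\[
|\partial_tv+H(t,x,\nabla^hv)+Nh\Delta^hv|\le\eta\quad\text{and}\quad|v(T,\cdot)-g|\le\eta .
\]
\end{defn}
No bound on the spatial derivatives of $v$ is assumed. By comparison, an $\eta$-solution satisfies $|v-V^h|\le(1+T)\eta$.

\begin{defn}
For a continuous $v$, a \emph{closed-loop pair} from $x$ is a solution of
\[
\dot y_t=f(t,y_t,u_t),\qquad u_t=\hat u\big(t,y_t,\nabla^hv(t,y_t)\big),\qquad y_0=x .
\]
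The \emph{excess cost} $\cR_v(x)$ is the supremum of $J(0,x,u)-V(0,x)$ over these pairs.
\end{defn}
Closed-loop pairs exist by Peano's theorem, and $0\le\cR_v\le C$.

\section{Main Results and Methodology}\label{sec:main}
Assumptions (A1)--(A3) are in force throughout this section.

\subsection{Optimality of the synthesized control}
\begin{thm}[Almost everywhere optimality]\label{thm:ae}
There are closed sets $G_K\subset\R^d$, $K\ge1$, depending only on $V$ and satisfying $|B_R\setminus G_K|\le C_R/K$, with the following property. Each $x\in G_K$ has an optimal pair $(x^*,u^*)$ such that, for all $h$, all $\eta\le\sqrt h$, every $\eta$-solution $v$ and every closed-loop pair $(y,u)$ of $v$ from $x$,
\[
J(0,x,u)-V(0,x)+\|y-x^*\|^2+\int_0^T|u_t-u^*_t|^2\de t\le e^{CK}\varepsilon ,
\]
where
\[
\varepsilon=h+\frac{\eta^2}{h}\Big(1+\log\frac{h}{\eta^2}\Big)\qquad(\varepsilon=h\text{ if }\eta=0).
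\]
In particular, if $h\to0$ and $\eta=o(\sqrt h)$, then the cost, the trajectory and the control converge for almost every initial state.
\end{thm}

The value bound alone gives only $|\nabla^hv-\nabla^hV^h|\le C\eta/h$, which need not even be bounded in this range of $\eta$. The factor $e^{CK}$ can be made linear in $K$ for $V^h$ and for functions close to it.

\begin{thm}[Algebraic rate]\label{thm:mean}
Let $v=V^h$, or more generally let $v$ be continuous and $v-V^h$ be $h$-Lipschitz in $x$. For $1\le K\le h^{-1/11}$,
\[
\big|\{x\in B_R:\cR_v(x)>CKh\}\big|\le\frac{C_R\log(1/h)}{K}.
\]
Consequently $\int_{B_R}\cR_v\de x\le C_R\,h^{1/11}\log(1/h)$.
\end{thm}

The constants depend on $g$ only through its sup norm and its Lipschitz and semiconcavity constants. They are therefore uniform over the inputs of a learned operator with such bounds. For the iteration of~\cite{LK} we obtain the following.

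\begin{cor}\label{cor:pi}
Let $v_n$ be bounded $C^1$ functions that satisfy the $n$th linear equation and the terminal condition up to $\epsilon_n$ in the sup norm, where $u_{n+1}=\hat u(t,x,\nabla^hv_n)$. Then $v_n$ is an $\eta_n$-solution with
\[
\eta_n=\epsilon_n+\sup_{t,x}\big[\cH(t,x,u_n,\nabla^hv_n)-\cH(t,x,u_{n+1},\nabla^hv_n)\big].
\]
If $\epsilon_n\to0$, then $\eta_n\to0$, and $\limsup_n\cR_{v_n}\le e^{CK}h$ on $G_K$.
\end{cor}
\begin{proof}
The first claim follows from the definitions. Let $E_n(t)=\sup_x|v_n-V^h|(t,x)$. By~\eqref{eq:breg}, $V^h$ satisfies the $n$th linear equation up to $CE_{n-1}(t)/h$. Hence
\[
E_n(t)\le(1+T)\epsilon_n+\frac Ch\int_t^TE_{n-1}(s)\de s.
\]
Iteration produces the summable weights $(CT/h)^k/k!$, as in~\cite{KKCK}, so $E_n\to0$ uniformly. Again by~\eqref{eq:breg}, $\eta_n\le\epsilon_n+C\sup_t(E_n+E_{n-1})/h\to0$. Now apply Theorem~\ref{thm:ae}.
\end{proof}

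\subsection{Error analysis}
The proofs are organized around the following notion.
\begin{defn}
Let $K\ge1$ and $\sigma\ge0$. A point $(t,x)$ is \emph{$(K,\sigma)$-flat with slope $\pi$} if
\[
V(t,x+z)\ge V(t,x)+\pi\cdot z-K|z|^2-\sigma\quad\text{for all }z\in\R^d.
\]
For such a point we write $\ell=(K\sigma+K^2h)^{1/2}$. The set of $x$ for which $(t,x)$ is $(K,0)$-flat is denoted by $G_K(t)$, and $G_K=G_K(0)$.
\end{defn}
Since $V$ is Lipschitz, $G_K(t)$ is closed, and every point is $(1,C)$-flat with slope $0$. Every slope used below is obtained from $0$ or from a supergradient of $V$ by solving the linear equation~\eqref{eq:adj} a bounded number of times. The bound $|\pi|\le C$ is therefore understood in all statements.

\begin{lem}\label{lem:flat}
\begin{enumerate}[label=(\alph*)]
\item Let $(t,x)$ be $(K,\sigma)$-flat with slope $\pi$. Every supergradient $p$ at $(t,x)$ satisfies $|p-\pi|^2\le CK\sigma$. Every point $(t,x+z)$ is $(2K,2\sigma+CK|z|^2)$-flat with slope $\pi$.
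\item $|B_R\setminus G_K(t)|\le C_R/K$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) By~\eqref{eq:sc}, $(\pi-p)\cdot z\le(K+\kappa)|z|^2+\sigma$ for all $z$. Hence $|p-\pi|^2\le4(K+\kappa)\sigma$, and
\[
V(t,x+z)\le V(t,x)+\pi\cdot z+\sigma+(K+2\kappa)|z|^2 .
\]
Subtract this from the lower bound for $V(t,x+z+\zeta)$, and use $|z+\zeta|^2\le2|z|^2+2|\zeta|^2$.

(b) For $a\in B_R$, let $x$ minimize $V(t,\cdot)+K|\cdot-a|^2$. Then $x\in G_K(t)$ and $|x-a|\le C/K$. By (a), the function $\varphi=V(t,\cdot)+K|\cdot|^2$ satisfies
\[
0\le\varphi(x+z)-\varphi(x)-2Ka\cdot z\le(K+\kappa)|z|^2 .
\]
Take a second pair $(a',x')$. At the point $x'+z$, compare the lower bound based at $x$ with the upper bound based at $x'$. Optimizing over $z$ gives
\[
\varphi(x')-\varphi(x)-2Ka\cdot(x'-x)\ge K^2|a-a'|^2/(K+\kappa).
\]
Adding the symmetric inequality yields $|a-a'|\le(1+\kappa/K)|x-x'|$. Thus $|G_K(t)\cap B_{R+C/K}|\ge(1+\kappa/K)^{-d}|B_R|$, which implies (b).
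\end{proof}

Flatness propagates forward along every controlled path, with or without noise.

\begin{lem}\label{lem:lin}
Let $u$ be a control on $[t,s]$, and $M$ a right-continuous path of bounded variation with $M_t=0$. Let $X$ be a path, and let $\pi$, with $|\pi|\le C$, solve
\begin{equation}\label{eq:adj}
\dot\pi_r=-\cH_x(r,X_r,u_r,\pi_r).
\end{equation}
Abbreviate $f(X)=f(r,X_r,u_r)$, and likewise for $L$.
\begin{enumerate}[label=(\alph*)]
\item If $Z=\xi-X$ satisfies $\mathrm dZ=(f(\xi)-f(X))\de r-\mathrm dM$, then $\|Z\|\le C\min\{|Z_t|,|Z_s|\}+C\|M\|$ and
\[
\int_t^s[L(\xi)-L(X)]\de r+\pi_s\cdot Z_s=\pi_t\cdot Z_t-\int_t^s\pi\cdot\mathrm dM+O(\|Z\|^2).
\]
\item If $\mathrm dX=f(X)\de r+\mathrm dM$ and $(t,X_t)$ is $(K,\sigma)$-flat with slope $\pi_t$, then for all $z$,
\begin{multline*}
V(s,X_s+z)+\int_t^sL(X)\de r\ge V(t,X_t)-\sigma+\pi_s\cdot z\\
+\int_t^s\pi\cdot\mathrm dM-CK\big(|z|^2+\|M\|^2\big).
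\end{multline*}
\end{enumerate}
\end{lem}
\begin{proof}
The bound on $Z$ is Gronwall's inequality, run in either direction. Moreover,
\[
\mathrm d(\pi\cdot Z)+[L(\xi)-L(X)]\de r+\pi\cdot\mathrm dM=[\cH(\xi)-\cH(X)-\cH_x(X)\cdot Z]\de r,
\]
and the last bracket is $O(|Z|^2)$ by (A3). This proves (a). For (b), solve $\dot\xi=f(\xi)$ backward from $\xi_s=X_s+z$. By dynamic programming and flatness,
\[
V(s,X_s+z)+\int_t^sL(\xi)\de r\ge V(t,\xi_t)\ge V(t,X_t)+\pi_t\cdot Z_t-K|Z_t|^2-\sigma .
\]
Now substitute for $\pi_t\cdot Z_t$ from (a).
\end{proof}

\begin{lem}[Rate of loss]\label{lem:loss}
Let $s\mapsto q_s$ be continuous, and let $\dot y_s=f(s,y_s,u_s)$ with $u_s=\hat u(s,y_s,q_s)$. Suppose that $(t,y_t)$ is $(K,\sigma)$-flat with slope $\pi_t$. Continue $\pi$ by~\eqref{eq:adj} along $y$, and define the loss
\[
S(s)=V(s,y_s)+\int_t^sL(r,y_r,u_r)\de r-V(t,y_t)\ge0 .
\]
Then $(s,y_s)$ is $(CK,\sigma+S(s))$-flat with slope $\pi_s$, and for almost every $s$,
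\begin{equation}\label{eq:loss}
\dot S(s)\le C\min\big\{1,\ |q_s-\pi_s|^2+K(\sigma+S(s))\big\}.
\end{equation}
\end{lem}
\begin{proof}
The flatness is Lemma~\ref{lem:lin}(b) with $M=0$. The function $S$ is Lipschitz with constant $C$. Given $\delta>0$, dynamic programming provides a controlled trajectory $\xi$ from $(s,y_s)$, with control $u'$, such that
\[
V(s,y_s)\ge\int_s^{s+\delta}L(r,\xi_r,u'_r)\de r+V(s+\delta,\xi_{s+\delta})-\delta^2 .
\]
Let $p$ be a supergradient at $(s+\delta,\xi_{s+\delta})$. Since $|\xi-y|\le C\delta$, inequalities~\eqref{eq:sc} and~\eqref{eq:breg} give
\begin{align*}
S(s+\delta)-S(s)&\le\int_s^{s+\delta}\big[\cH(r,y_r,u_r,p)-H(r,y_r,p)\big]\de r+C\delta^2\\
&\le C\int_s^{s+\delta}|q_r-p|^2\de r+C\delta^2 .
\end{align*}
By Lemma~\ref{lem:flat}(a), $|p-\pi_{s+\delta}|^2\le CK(\sigma+S(s+\delta)+K\delta^2)$. Divide by $\delta$ and let $\delta\to0$.
\end{proof}

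The choice $q=\pi$ gives the \emph{characteristic} $(x_s,\pi_s)$ from the flat point, that is, the solution of $\dot x=H_p$, $\dot\pi=-H_x$. Along it, \eqref{eq:loss} implies
\begin{equation}\label{eq:char}
S(s)\le\big(e^{CK(s-t)}-1\big)\sigma .
\end{equation}
In particular the characteristic is optimal if $\sigma=0$.

We next transfer flatness from $V$ to $V^h$. Below, ``smooth'' means smooth with bounded derivatives. The constants still depend only on the bounds in (A1)--(A3).

\begin{prop}[The scheme at a flat point]\label{prop:exact}
Let $g$ be smooth, and let $(t,x)$ be $(K,\sigma)$-flat with slope $\pi$. Then
\begin{enumerate}[label=(\roman*)]
\item $-C\sqrt h\,\ell\le V^h(t,x)-V(t,x)\le Ch$;
\item $|DV^h(t,x)-\pi|\le C\ell$;
\item for all $z\in\R^d$,
\[
V^h(t,x+z)\le V^h(t,x)+DV^h(t,x)\cdot z+C|z|^2+C\sqrt h\,\ell\,|z|.
\]
\end{enumerate}
In particular these bounds hold at every point with $\pi=0$ and $\ell=1$.
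\end{prop}
\begin{proof}
\emph{Step 1: the value.} Fix a deterministic control $u$. Apply Lemma~\ref{lem:lin}(a) with $X$ its trajectory from $(t,x)$, with $\xi$ its chain, with $-M$ in place of $M$, and with the deterministic adjoint that ends at $Dg(X_T)$. By the semiconcavity of $g$, the expected cost of the chain is at most $J(t,x,u)+Ch$. Hence $V^h\le V+Ch$ by~\eqref{eq:dynkin}.

From now on $X$ is the optimal chain from $(t,x)$, $u$ is its control, and $\tilde J$ is its cost, so that $\E\tilde J=V^h(t,x)$. Solve~\eqref{eq:adj} \emph{forward} from $\pi_t=\pi$. This process is adapted, so $I=\int_t^T\pi_s\cdot\mathrm dM_s$ has mean zero. Put $Y_T=Dg(X_T)-\pi_T$. In Lemma~\ref{lem:lin}(b) take $s=T$, bound $g(X_T+z)$ from above by semiconcavity, and optimize over $z$ on each path. This gives
\[
|Y_T|^2\le CK\big(\tilde J-V(t,x)+\sigma-I+CK\|M\|^2\big).
\]
Taking expectations and using $V^h\le V+Ch$, we obtain
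\begin{equation}\label{eq:var}
\E|Y_T|^2\le C\ell^2 .
\end{equation}
Next let $\dot\xi=f(\xi)$ with $\xi_t=x$, on each path. By Lemma~\ref{lem:lin}(a),
\[
V(t,x)\le\int_t^TL(\xi)\de s+g(\xi_T)\le\tilde J-I+C|Y_T|\,\|M\|+C\|M\|^2 .
\]
Taking expectations completes the proof of (i).

\emph{Step 2: a costate.} Let $P$ be the bounded solution of the linear system
\[
\partial_sP+\cA^{u^h}P+\cH_x(s,\cdot,u^h,P)=0,\qquad P(T,\cdot)=Dg .
\]
The maximum principle and Gronwall's inequality give $|P|\le C$. The process $Y_s=P(s,X_s)-\pi_s$ satisfies $\mathrm dY=-(Df)^\top Y\de s+\mathrm dM'$, where $M'$ is a martingale. Therefore
\[
\E|Y_s|^2+\E\int_s^T\sum_e\lambda_eh^2|\partial_eP(r,X_r)|^2\de r\le\E|Y_T|^2+C\int_s^T\E|Y_r|^2\de r .
\]
Put $\gamma_s=h\sum_e|\partial_eP(s,X_s)|$. From~\eqref{eq:var} and $\lambda_e\ge c/h$ we deduce
\begin{equation}\label{eq:P}
|P(t,x)-\pi|\le C\ell,\qquad\E\int_t^T\gamma_s^2\de s\le Ch\ell^2 .
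\end{equation}

\emph{Step 3: a coupling.} Given the path of $X$, construct a chain $X'$ from $(t,x+z)$ with the same control. Write $Z=X'-X$, and let $\lambda'_e$ be the rates at $X'$, so that $|\lambda_e-\lambda'_e|\le C|Z|/h$. When $X$ jumps by $he$, let $X'$ make the same jump with probability $\min\{1,\lambda'_e/\lambda_e\}$. In addition, let $X'$ jump alone by $he$ at rate $(\lambda'_e-\lambda_e)_+$.

At each jump of $X$, the chain $X'$ fails to follow with probability at most $C|Z|$. Each discrepancy changes $|Z|$ by at most $h$. Hence the conditional mean of $|Z|$ given $X$ grows by a factor of at most $1+Ch$ at each jump of $X$, and at exponential rate at most $C$ in between. If $n$ is the number of jumps of $X$, then
\[
\E\big[|Z_s|\,\big|\,X\big]\le C|z|(1+Ch)^n .
\]
Since $n$ is Poisson with mean at most $C/h$, we have $\E(1+Ch)^{2n}\le C$. The drift of $|Z|^2$ is at most $C|Z|^2+Ch|Z|$. With~\eqref{eq:P} and the Cauchy--Schwarz inequality, these facts give
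\begin{equation}\label{eq:Z}
\E|Z_s|^2\le C|z|^2+Ch|z|,\qquad\E\int_t^T|Z_s|\gamma_s\de s\le C\sqrt h\,\ell\,|z| .
\end{equation}
A direct computation shows that the drift of $P(s,X_s)\cdot Z_s$ is
\[
-\cH_x(s,X,u,P)\cdot Z+P\cdot\big(f(X')-f(X)\big)-h^2\sum_e(\lambda_e-\lambda_e')_+\,e\cdot\partial_eP .
\]
After adding $L(X')-L(X)$, this is at most $C|Z|^2+C|Z|\gamma$. By~\eqref{eq:dynkin}, the semiconcavity of $g$, \eqref{eq:Z} and $\ell\ge\sqrt h$,
\begin{align*}
V^h(t,x+z)-V^h(t,x)&\le\E\Big[\int_t^T[L(X')-L(X)]\de s+Dg(X_T)\cdot Z_T+C|Z_T|^2\Big]\\
&\le P(t,x)\cdot z+C|z|^2+C\sqrt h\,\ell\,|z| .
\end{align*}
Letting $z\to0$ gives $|DV^h(t,x)-P(t,x)|\le C\sqrt h\,\ell$. Both (ii) and (iii) follow.
\end{proof}

Let $(x_s,\pi_s)$ be the characteristic from a $(K,\sigma)$-flat point at time $t$. By~\eqref{eq:char} and Lemmas~\ref{lem:flat} and~\ref{lem:loss}, for $s\le t+1/K$ every $(s,x)$ is $(CK,C\sigma+CK|x-x_s|^2)$-flat with slope $\pi_s$. Thus, for smooth $g$ and $t\le s\le\min\{T,t+1/K\}$,
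\begin{equation}\label{eq:tube}
|DV^h(s,x)-\pi_s|+|\nabla^hV^h(s,x)-\pi_s|\le C\min\{1,\ \ell+K|x-x_s|\}.
\end{equation}
The next result shows that a rough residual perturbs this bound by $\eta/\sqrt h$ rather than by $\eta/h$.

\begin{prop}[The learned gradient]\label{prop:learn}
Let $(t,y)$ be $(K,\sigma)$-flat with slope $\pi$, where $t<T$. Every $\eta$-solution satisfies
\[
|\nabla^hv(t,y)-\pi|^2\le C\ell^2+C\frac{\eta^2}{h}\Big(K+\frac1{T-t}\Big).
\]
\end{prop}
\begin{proof}
Replacing $g$ by a mollification within distance $\delta$ changes $\eta$ to $\eta+\delta$ and $\sigma$ to $\sigma+2\delta$. So we may assume that $g$ is smooth. Set
\[
\tau=c_0\min\{1/K,T-t\},\qquad\Lambda=\ell+\eta/\sqrt{h\tau}.
\]
The number $c_0\in(0,1]$ and a number $A\ge1$ are chosen at the end. Until then no constant depends on them. It suffices to prove $|\nabla^hv(t,y)-\pi|\le CA\Lambda$. If $\tau\le h$, this follows from~\eqref{eq:tube} and $|v-V^h|\le C\eta$. Assume $\tau>h$.

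\emph{Step 1: a barrier.} Let $(x_s,\pi_s)$ be the characteristic from $(t,y)$. For $s\in[t,t+\tau]$ and $x,x'\in y+h\Z^d$, put $z=x'-x$, $\theta=t+\tau-s$, and
\begin{align*}
Q&=v(s,x')-v(s,x)-\pi_s\cdot z,\\
W&=\big(\Lambda^2+K^2|x-x_s|^2+K^2|x'-x_s|^2\big)^{1/2}.
\end{align*}
By~\eqref{eq:tube} there is a constant $C_0$ such that
\begin{equation}\label{eq:Q}
Q\le C_0|z|_1W+C_0\eta .
\end{equation}
Let $\chi(r)=2r-r^2$ on $[0,1]$ and $\chi(r)=1$ for $r\ge1$. With $\rho=(Nh\theta+h^2)^{1/2}$, define
\[
\omega=\Big(1+\frac\theta\tau\Big)\sum_{i=1}^d\chi\Big(\frac{|z_i|}\rho\Big),\qquad
\Psi=C_0\Big(2+\sqrt{\theta/\tau}\Big)|z|_1W+A\Lambda\sqrt{h\tau}\,\omega .
\]
We claim that $Q<\Psi$ whenever $z\ne0$. Applied at $s=t$ to the pairs $(y,y+he)$ and $(y+he,y)$, the claim proves the proposition.

At $\theta=0$ we have $\omega\ge1$ for $z\neq0$, so the claim holds there by~\eqref{eq:Q} if $A\ge C_0$. By~\eqref{eq:Q} again, only finitely many pairs can ever violate it. If it fails, there is thus a largest time $s<t+\tau$ at which $Q=\Psi$ for some pair with $z\ne0$. Fix this time and this pair. At time $s$ we have $Q\le\Psi$ for all pairs.

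Put $\Theta=AW\sqrt{\tau/\theta}$. The inequality for adjacent pairs, together with $Kh\le\Lambda$, gives $|\nabla^hv(s,x)-\pi_s|\le C\Theta$. Let $u=\hat u(s,x,\nabla^hv(s,x))$. Since $|x-x_s|+|x'-x_s|\le2W\le2\Theta$, assumption (A2) gives
\begin{equation}\label{eq:drift}
|u-\hat u(s,x_s,\pi_s)|+|f(s,x,u)-\dot x_s|+|f(s,x',u)-\dot x_s|\le C\Theta .
\end{equation}

\emph{Step 2: a coupled generator.} Let $\cG$ be the following coupling of $\cA^u$ at $x$ with $\cA^u$ at $x'$. In coordinates with $z_i\neq0$ the two points jump independently. In coordinates with $z_i=0$ they jump together at the smaller of their two rates, and the faster one also jumps alone at the difference of the rates. By the choice of $s$,
\begin{equation}\label{eq:touch}
(\partial_s+\cG)(Q-\Psi)\le0 .
\end{equation}
The control $u$ is greedy at $x$ and admissible at $x'$. Hence, by (A3) and~\eqref{eq:drift},
\begin{equation}\label{eq:GQ}
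\begin{split}
(\partial_s+\cG)Q&\ge-2\eta-\big[\cH(s,x',u,\pi_s)-\cH(s,x,u,\pi_s)+\dot\pi_s\cdot z\big]\\
&\ge-2\eta-C|z|_1\Theta .
\end{split}
\end{equation}

The rates at $x$ and $x'$ differ by at most $C|z|/h$, and a nonzero $z_i$ cannot change sign in one jump. Hence $\cG|z|_1\le C|z|_1$. The function $W$ has gradient at most $K$ and Hessian at most $K^2/\Lambda$. Since $K^2h\le\Lambda^2$, \eqref{eq:drift} gives $(\partial_s+\cG)W\le CK\Theta$. The cross term in the product rule for $\cG(|z|_1W)$ is at most $Ch^{-1}\cdot h\cdot Kh$. Therefore
\begin{equation}\label{eq:G1}
(\partial_s+\cG)\Big[\Big(2+\sqrt{\theta/\tau}\Big)|z|_1W\Big]\le\Big(CK-\frac1{2A\tau}\Big)|z|_1\Theta+CKh .
\end{equation}

We estimate $(\partial_s+\cG)\omega$ one coordinate at a time.
\begin{itemize}
\item If $z_i=0$, the contribution is at most $C|z|_1/\rho$.
\item If $|z_i|\ge\rho$, then $\chi$ is at its maximum, and the contribution is at most $-1/\tau$.
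\item If $h\le|z_i|<\rho$, then $|z_i|$ moves up and down by $h$ at rates $2N/h\pm O(|z|/h)$. The second difference of $\chi(\cdot/\rho)$ with step $h$ is at most $-h^2/\rho^2$, and its time derivative is at most $Nh/(4\rho^2)$. Since $\rho^2\le Ch\tau$, the contribution is at most $-c/\tau+C|z|_1/\rho$.
\end{itemize}
At least one coordinate of $z$ is nonzero, and $\rho\ge\sqrt{Nh\theta}$. So
\begin{equation}\label{eq:G2}
A\Lambda\sqrt{h\tau}\,(\partial_s+\cG)\omega\le-cA\Lambda\sqrt{h/\tau}+C|z|_1\Theta .
\end{equation}
Because $\tau\le1$, we have $\Lambda\sqrt{h/\tau}\ge\eta+Kh$. Combining \eqref{eq:GQ}--\eqref{eq:G2},
\[
(\partial_s+\cG)(Q-\Psi)\ge\Big(\frac{C_0}{2Ac_0}-C\Big)K|z|_1\Theta+(cA-C)(\eta+Kh).
\]
Choose $A$ large and then $c_0$ small. The right-hand side is then positive, which contradicts~\eqref{eq:touch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
The measure bound is Lemma~\ref{lem:flat}(b). Let $x\in G_K$, and let $(x^*,\pi^*)$ be the characteristic from $(0,x)$, with control $u^*$. It is optimal by~\eqref{eq:char}.

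Apply Lemma~\ref{lem:loss} to the closed-loop pair, with $\sigma=0$ and $q_s=\nabla^hv(s,y_s)$. The point $(s,y_s)$ is $(CK,S(s))$-flat with slope $\pi_s$. With $a=\eta^2/h\le1$, Proposition~\ref{prop:learn} gives
\[
\delta_s^2:=\min\{1,|q_s-\pi_s|^2\}\le CKS(s)+CK^2(h+a)+C\min\Big\{1,\frac a{T-s}\Big\}.
\]
The last term has integral at most $Ca(1+\log(1/a))$, and $\dot S\le C\delta^2+CKS$ by~\eqref{eq:loss}. Gronwall's inequality yields $S\le e^{CK}\varepsilon$ on $[0,T]$, and then $\int_0^T\delta_s^2\de s\le e^{CK}\varepsilon$. This bounds the excess cost, which equals $S(T)$.

Finally, $|u_s-\hat u(s,y_s,\pi_s)|\le C\delta_s$. So $(y,\pi)$ solves the characteristic system up to an error $C\delta_s$, with the same initial data as $(x^*,\pi^*)$. It follows that
\[
\|y-x^*\|+\|\pi-\pi^*\|\le C\int_0^T\delta_r\de r,\qquad|u_s-u_s^*|\le C\delta_s+C\int_0^T\delta_r\de r,
\]
which completes the proof.
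\end{proof}

\subsection{Size of the exceptional set}
To prove Theorem~\ref{thm:mean}, we show that the closed loop can compress volume only by a bounded factor as long as its loss is small. This requires an upper bound on $D\nabla^hV^h$ that does not depend on $K$.

\begin{prop}[One-sided Hessian bound]\label{prop:hess}
Let $g$ be smooth and $\log(1/h)\ge1$. Suppose that $K\ge2\log(1/h)$ and $K^5\sqrt h\log(1/h)\le1$. If $(t,y)$ is $(K,Kh)$-flat and $t\le T-1/K$, then
\[
\xi\cdot D\nabla^hV^h(t,y)\,\xi\le C\quad\text{for all unit vectors }\xi .
\]
\end{prop}
\begin{proof}
Here $\ell=K\sqrt{2h}$. Let $(x_s,\pi_s)$ be the characteristic from $(t,y)$, and put $w=DV^h(s,x)-\pi_s$ for $s\in[t,t+1/K]$. Differentiating~\eqref{eq:scheme} gives
\[
\partial_sw+(\dot x_s\cdot\nabla^h)w+Nh\Delta^hw+F=0,
\]
where
\[
F=\big((H_p(s,x,\nabla^hV^h)-\dot x_s)\cdot\nabla^h\big)w+H_x(s,x,\nabla^hV^h)-H_x(s,x_s,\pi_s).
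\]
We use the weighted norms
\[
\|\phi\|_s=\sup_x|\phi(x)|\exp\big(-K|x-x_s|/\sqrt h\big),\qquad\Gamma(s)=\max_e\|\partial_ew(s)\|_s .
\]
By~\eqref{eq:tube}, $\Gamma\le C/h$ and $|F|\le C/h$. Where $|x-x_s|\le\sqrt h$, the same estimate gives $|F|\le CK\sqrt h(1+|\nabla^hw|)$. Elsewhere the weight is at most $e^{-K}\le h^2$. Hence
\begin{equation}\label{eq:wF}
\|w(s)\|_s\le CK\sqrt h,\qquad\|F(s)\|_s\le CK\sqrt h\,(1+\Gamma(s)).
\end{equation}

\emph{Step 1: smoothing.} Let $\cT=\cT_{s,s+r}$ be the transition operator of the walk with generator $\dot x_s\cdot\nabla^h+Nh\Delta^h$. It commutes with translations. The increment of the walk is $h\sum_ee\,\Pi_e$, where the $\Pi_e$ are independent Poisson variables with means $\mu_e\in[cr/h,Cr/h]$. The mean increment is $x_{s+r}-x_s$.

The identity $\E[\phi(\Pi_e+1)-\phi(\Pi_e)]=\E[\phi(\Pi_e)(\Pi_e-\mu_e)]/\mu_e$ gives
\[
|\partial_e\cT\phi|\le C(hr)^{-1/2}\big(\cT|\phi|^2\big)^{1/2}.
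\]
For $r\le K^{-2}$ we have $\E\exp(2K\sqrt h\,|\Pi_e-\mu_e|)\le C$, so the weights can be carried through this inequality. We obtain
\begin{equation}\label{eq:smooth}
\|\partial_e\cT\phi\|_s\le\frac{C\|\phi\|_{s+r}}{\sqrt{h(r+h)}},\qquad
\|\partial_e\partial_{e'}\cT\phi\|_s\le\frac{C\|\phi\|_{s+r}}{h(r+h)} .
\end{equation}
For $r\le h$ the first bound uses only that $\partial_e$ has norm at most $C/h$. The second follows by applying the first on each half of the time interval.

\emph{Step 2: lattice derivatives of $w$.} Let $r=c_1K^{-2}$, with a small constant $c_1\le1/3$. Let $\Gamma_j$ be the supremum of $\Gamma$ on $[t,t+jr]$. Duhamel's formula over a time $r$, with \eqref{eq:wF} and~\eqref{eq:smooth}, gives for $j\le\lceil K\rceil$
\[
\Gamma_j\le\frac{CK}{\sqrt r}+CK\sqrt r\,(1+\Gamma_{j+1})\le CK^2+\tfrac12\Gamma_{j+1}.
\]
Thus $\Gamma_1\le CK^2+2^{-K}C/h\le CK^2$. Duhamel's formula and the second bound in~\eqref{eq:smooth} now give
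\begin{equation}\label{eq:third}
\|\partial_e\partial_{e'}w(t)\|_t\le CK^3h^{-1/2}\log(1/h).
\end{equation}

\emph{Step 3: conclusion.} The matrix $\mathsf M=D\nabla^hV^h(t,y)$ has entries $\nabla_i^hw_j(t,y)$, so $|\mathsf M|\le CK^2$. Choose $z\in h\Z^d$ with $|z-K^2h\xi|\le Ch$. Then $|z|\le CK^2h\le C\sqrt h/K$, so the weight is bounded below within distance $|z|$ of $y$. Proposition~\ref{prop:exact}(iii), applied at $y$ and at $y+z$ with Lemma~\ref{lem:flat}(a), gives
\[
\big(w(t,y+z)-w(t,y)\big)\cdot z\le C|z|^2+CKh|z| .
\]
Summing differences along a shortest lattice path and using~\eqref{eq:third}, we find
\[
z\cdot\mathsf Mz\le C|z|^2+CKh|z|+C|z|^3K^3h^{-1/2}\log(1/h)\le CK^4h^2 .
\]
The last step uses $K^5\sqrt h\log(1/h)\le1$. Since $z\cdot\mathsf Mz=K^4h^2\,\xi\cdot\mathsf M\xi+O(K^4h^2)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
We may assume that $h$ is small and $K\ge2\log(1/h)$, since otherwise the bound is trivial. We may also assume that $g$ is smooth. Indeed, mollify $g$ and keep $v-V^h$ fixed. For fixed $h$ the closed-loop field $b=H_p(t,x,\nabla^hv)$ is Lipschitz in $x$, so the excess costs converge pointwise, and Fatou's lemma applies. Let $\Phi_t$ be the flow of $b$. By hypothesis,
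\begin{equation}\label{eq:close}
|\nabla^hv-\nabla^hV^h|\le Ch,\qquad|D\nabla^hv-D\nabla^hV^h|\le C\quad\text{a.e.}
\end{equation}

\emph{Step 1: an integrable loss density.} Let $k(t,x)$ be the smaller of $h^{-1/2}$ and $\inf\{K'\ge1:x\in G_{K'}(t)\}$. By Proposition~\ref{prop:exact}(iii),
\[
r_e:=V^h(t,x+he)-V^h(t,x)-h\,e\cdot DV^h(t,x)\le Ch^2k(t,x).
\]
Along a closed-loop pair, \eqref{eq:scheme} and~\eqref{eq:close} give
\[
\frac{\mathrm d}{\mathrm dt}V^h(t,y_t)+L(t,y_t,u_t)\le Ch-\sum_e\lambda_er_e\le\cE(t,y_t),
\]
where the rates are those of $u^h$, and
\[
\cE:=Ch+\frac{2N}h\sum_e\big(Ch^2k-r_e\big)\ge0 .
\]
We have $\sum_er_e=h^2\Delta^hV^h$. Since $V^h$ is uniformly Lipschitz, the integral of $\Delta^hV^h$ over a fixed cube is bounded. By Lemma~\ref{lem:flat}(b), the integral of $k$ over it is $O(\log(1/h))$. So, for a cube $\mathcal Q$ that contains all trajectories from $B_R$,
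\begin{equation}\label{eq:intE}
\int_0^T\!\!\int_{\mathcal Q}\cE\de x\de t\le C_R\,h\log(1/h).
\end{equation}

\emph{Step 2: small loss.} For $x\in G_K$, put $I(t,x)=\int_0^t\cE(s,\Phi_s(x))\de s$, and let $S$ be the loss of Lemma~\ref{lem:loss}. The point $(t,y_t)$ is $(CK,S(t))$-flat. By Step 1 and Proposition~\ref{prop:exact}(i),
\begin{align*}
S(t)&\le I(t,x)+(V-V^h)(t,y_t)+(V^h-V)(0,x)\\
&\le I(t,x)+C\sqrt{KhS(t)}+CKh .
\end{align*}
Hence $S\le2I+CKh$. As long as $I(t,x)\le Kh$, the point $(t,y_t)$ is therefore $(K_1,K_1h)$-flat, where $K_1=CK\ge K$. For small $h$, the number $K_1$ satisfies the hypotheses of Proposition~\ref{prop:hess}. Put $T_1=T-1/K_1$.

\emph{Step 3: bounded compression.} Let $\mu$ be the largest eigenvalue of the symmetric part of $D\nabla^hv$. For bounded $p$ we have $|H_{px}|\le C$ and $-C\le H_{pp}\le0$. Therefore
\[
\operatorname{div}b\ge-C(1+\mu_+)\quad\text{a.e.}
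\]
This follows from the chain rule for a mollification of $H$, and passes to the limit in distributions. By Proposition~\ref{prop:hess}, \eqref{eq:close} and Liouville's formula, $\det D\Phi_t(x)\ge c$ for almost every $(t,x)$ with $x\in G_K$, $t\le T_1$ and $I(t,x)\le Kh$. Changing variables and using~\eqref{eq:intE},
\begin{align*}
\int_{G_K\cap B_R}\min\{I(T_1,x),Kh\}\de x&=\int_0^{T_1}\!\!\int_{G_K\cap B_R}\cE(t,\Phi_t(x))\,\mathbf 1_{\{I<Kh\}}\de x\de t\\
&\le C_R\,h\log(1/h).
\end{align*}
By Markov's inequality and Lemma~\ref{lem:flat}(b), all $x\in B_R$ outside a set of measure $C_R\log(1/h)/K$ lie in $G_K$ and satisfy $I(T_1,x)\le Kh$. For these $x$ we have $S(T_1)\le CKh$.

On $[T_1,T]$, Lemma~\ref{lem:loss}, Proposition~\ref{prop:learn} with $\eta=0$, and~\eqref{eq:close} give $\dot S\le CKS+CK^2h$. This interval has length at most $1/K$, so $S(T)\le CKh$. The bound on the mean follows by taking $K=h^{-1/11}$ and using $\cR_v\le C$.
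\end{proof}

\section{Counterexamples}\label{sec:ex}
In this section $d=1$, $U=[-1,1]$, $N=1$, and $v=V^h$ is the exact solution of the scheme.

\subsection{Failure with a Lipschitz running cost}
\begin{thm}\label{thm:fail}
There are $T,c_*>0$, a bounded Lipschitz running cost $L$ that is strongly convex in $u$, and a smooth periodic $g$, such that for $f=u$ the minimizer $\hat u$ is Lipschitz in all its arguments, and the following holds. For all small $h$ with $1/h\in\mathbb N$,
\[
\cR_{V^h}(x)\ge c_*/2\qquad\text{whenever }\operatorname{dist}(x,2\Z+1)\ge2h .
\]
\end{thm}
These data satisfy the hypotheses of~\cite{TTZ,LK}. So policy iteration converges to $V^h$, and $|V^h-V|\le C\sqrt h$. In the example, a kink of the running cost first drives the state to within $2h$ of an even integer. A kink of $V$ later appears at that point, and there the discrete gradient is too small to trigger any control.

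\begin{proof}
Let $\psi(x)=\operatorname{dist}(x,2\Z)$ and
\[
L(t,x,u)=\tfrac12u^2+a(t)|u|+\beta(t)\psi(x),\qquad\beta(t)=\min\{1,(T-1-t)_+\}.
\]
The continuous function $a$ equals $0$ on $[0,T-4]$, equals $3$ on $[T-3,T-1]$, has $a(T)=24/25$, and is affine on the two remaining intervals. Put $c_*=\frac12\int_{T-1}^T(1-a)_+^2\de t>0$. Let $g$ be a mollification of $-\psi$ by an even kernel of small support, with $|g+\psi|\le c_*/8$. Then $g$ is even, $2$-periodic, $1$-Lipschitz, and nonincreasing on $[0,1]$. The horizon $T>5$ is fixed in Step 2.

We have $\hat u=-\operatorname{sgn}(p)\min\{1,(|p|-a(t))_+\}$ and $H=H_0(t,p)+\beta\psi$. The function $H_0$ is even and $1$-Lipschitz in $p$, and it vanishes for $|p|\le a(t)$. By comparison, $V^h(t,\cdot)$ is even and $2$-periodic, with Lipschitz constant at most $1+\int_t^T\beta$. Thus $q=\nabla^hV^h$ is odd, and both $H_0(t,q)$ and the feedback vanish for $t\in[T-3,T-1]$. Also,
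\begin{equation}\label{eq:q}
-\partial_tq=\nabla^h[H_0(t,q)]+h\Delta^hq+\beta\nabla^h\psi .
\end{equation}
The right-hand side is nondecreasing in $q(t,x\pm h)$, so~\eqref{eq:q} has a comparison principle. By symmetry it suffices to treat initial states in $[0,1-2h]$.

\emph{Step 1: the sign of $q$.} Fix $x\in[0,1]$. For $r\in\{0,h,\dots,1\}$, set
\begin{align*}
w(t,r)&=V^h(t,x+r)-V^h(t,x-r),\\
\psi_x(r)&=\psi(x+r)-\psi(x-r)=2\min\{r,1-r,x,1-x\}.
\end{align*}
The function $\psi_x$ is nonnegative and concave, $w$ vanishes at $r=0$ and $r=1$, and $w(t,h)=2hq(t,x)$. Since $H_0$ is even,
\[
\partial_tw+\zeta\,\nabla^hw+h\Delta^hw+\beta\psi_x=0,
\]
where $|\zeta|\le1$, and we may take $\zeta=0$ on $[T-3,T-1]$.

On $[T-1,T]$ we have $\beta=0$ and $w(T,\cdot)\le0$, so $w\le0$. At time $T-1$ the function $V^h$ is a $1$-Lipschitz function of $\psi$, so $w(T-1,\cdot)\ge-\psi_x$. On $[T-3,T-1]$ the function $-\min\{1,t-T+3\}\psi_x$ is a subsolution, because $\psi_x$ is concave and $\beta=1$ up to time $T-2$. Hence $w(T-3,\cdot)\ge0$, and $w\ge0$ at all earlier times. On $[0,1]$ we conclude that
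\begin{equation}\label{eq:sign}
q\ge0\ \text{ for }t\le T-3,\qquad-1\le q\le0\ \text{ for }t\ge T-1 .
\end{equation}
Since $q(t,0)=0$ and the closed loop is Lipschitz, the interval $[0,2h]$ is invariant up to time $T-1$.

\emph{Step 2: trajectories enter $[0,2h]$.} On $[0,1]$ let
\[
\phi(x)=\big(x(1-x)+\sqrt h\big)^{1/2}-\big(h+\sqrt h\big)^{1/2}.
\]
The functions $\phi$, $(\phi^2)'$ and $h\phi''$ are bounded by absolute constants, and $\phi\le0$ on $[0,h]\cup[1-h,1]$. For $t\le T-4$ we have $H_0=-p^2/2$ when $|p|\le1$, and $\beta\nabla^h\psi=1$ on $[h,1-h]$. So for a small absolute constant $c_2$, the function $c_2\min\{1,T-4-t\}\phi$ is a subsolution of~\eqref{eq:q} on $[0,T-4]\times(h,1-h)$. With~\eqref{eq:sign}, comparison gives $q\ge c_2\phi$ for $t\le T-5$.

For $h\le1/8$ and $x\in[2h,1/2]$ we have $x(1-x)-h\ge x/4$. Hence $1/\phi(x)\le8(\sqrt x+h^{1/4})/x$. As $\phi$ is symmetric about $1/2$, the integral $\int_{2h}^{1-2h}\mathrm dx/(c_2\phi)$ is at most an absolute constant $T_0$. Fix $T=T_0+5$. Every trajectory from $[0,1-2h]$ then lies in $[0,2h]$ at time $T-5$, and therefore also at time $T-1$.

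\emph{Step 3: trajectories stay there.} On $[T-1,T]$ put $\omega=1+q\ge0$. Since $|H_0(t,q)-H_0(t,-1)|\le\omega$, equation~\eqref{eq:q} implies
\[
-h\,\partial_t\omega(t,x)\ge\tfrac12\omega(t,x-h)-2\omega(t,x).
\]
By~\eqref{eq:sign} and oddness, $\omega\ge1$ on $[-h,0]$. Note that $(1-e^{-2})/4\ge1/5$. Integrating over a time $h$ gives $\omega\ge1/5$ on $[0,h]$ for $t\le T-h$. Repeating gives $\omega\ge1/25$ on $[0,2h]$ for $t\le T-2h$. There we have $|q|\le24/25\le a(t)$, so the feedback vanishes.

Consequently $|y_T|\le4h$, and the cost of the closed loop from time $T-1$ onward is at least $-4h-c_*/8$. From the same state, the control $u=(1-a)_+$ costs at most
\[
\int_{T-1}^T\big(\tfrac12u^2+au-u\big)\de t+c_*/8=-7c_*/8 .
\]
The excess cost is at least $3c_*/4-4h$, which proves the theorem.
\end{proof}

\subsection{Limits of the estimates for smooth data}
Theorem~\ref{thm:ae} cannot hold for every initial state. Take $f=u$, $L=u^2/2$, $g=\cos x$ and $T=2$. By symmetry the closed loop from $0$ stays at $0$ and costs $1$ for every $h$, while the control $u\equiv1$ costs $1+\cos2<1$.

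The order $h$ cannot be improved uniformly in the terminal function.

\begin{prop}\label{prop:sharp}
Let $T=2$, $f=(1-t)_+u$, $L=u^2/2$ and $g(x)=\frac h2\sin(x/\sqrt h)$. Then (A1)--(A3) hold with constants independent of $h$, and $\cR_{V^h}(x)\ge h/768$ whenever $|\cos(x/\sqrt h)|\ge5/6$. These states have density greater than $1/3$.
\end{prop}
\begin{proof}
Write $\beta=(1-t)_+$, so that $\int_0^2\beta^2\de t=1/3$. On $[1,2]$ the scheme is linear, and
\[
V^h(1,\cdot)=\exp\big(-2(1-\cos\sqrt h)/h\big)\,g .
\]
The factor is at most $1/2$. By comparison, $|\nabla^hV^h|\le\sqrt h/4$ for $t\le1$. So the closed loop has $|u_t|\le\beta\sqrt h/4$ and $|y_T-x|\le\sqrt h/12$. For the stated $x$, this gives $|g'(y_T)|\ge3\sqrt h/8$.

The $L^2$ gradient of $J(0,x,\cdot)$ at $u$ is $J'=u+\beta g'(y_T)$, so $|J'|\ge\beta\sqrt h/8$. This gradient is $2$-Lipschitz in the control. Hence the admissible control $u-J'/2$ lowers the cost by at least $\|J'\|_{L^2}^2/4\ge h/768$.
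\end{proof}

\section{Conclusion}\label{sec:conc}
Under (A1)--(A3), the feedback produced by semi-discrete policy iteration is asymptotically optimal for the deterministic system from almost every initial state. This remains true for a learned solution with residual $o(\sqrt h)$, and for the exact scheme the excess cost is of first order. A kink in the running cost can destroy the conclusion, so convergence of the computed value does not by itself justify the computed control.

Several questions are left open. We do not claim that the exponent $1/11$ or the tolerance $\sqrt h$ is optimal. The exponents do not depend on the dimension, but the constants do, and the residual is measured in the sup norm, as in~\cite{LK}. Discontinuous minimizers, such as the one in the vehicle example of~\cite{LK}, are outside (A2). We also do not know whether almost everywhere convergence persists for smooth $f$ and $L$ when $g$ is only Lipschitz.

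\end{document}
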